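# Worst-Case Speed of Policy Iteration in Multi-Input Linear-Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of iterations needed by exact policy iteration in deterministic, undiscounted optimal control is investigated. Linear-quadratic problems are considered whose optimal closed loop has two real nonzero poles driven by independent input directions, one of them sufficiently close to one. For every such problem, policy iteration started from a suitable nonlinear stabilizing policy is shown to be faster than value iteration by at most a universal constant factor, regardless of how ties are broken. In particular, on an integrator of dimension at least two, sampled with a small period $\tau$, both schemes need $\Theta(\tau^{-1}\log(1/\varepsilon))$ iterations in the worst case to reach a small error $\varepsilon$. A corresponding example of dimension $2\ell$ is given for $\ell$-step look-ahead, with suitable tie-breaking. Finally, for sampled linear systems with smooth, strongly convex costs, replacing each value function by its convex envelope is shown to reduce the count to $O(\log(1/\varepsilon))$, independently of $\tau$.

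## I. Introduction

Policy iteration (PI) pays for a full policy evaluation at every step, and in return it is expected to need far fewer steps than value iteration (VI). Heydari [1] showed that PI is never slower than VI from a common admissible start. He remarked that this comparison is probably very conservative, and that multi-step look-ahead should be faster still. Convergence under general conditions is established in [2]. Explicit error bounds for nonlinear systems are given in [3]. They transport the initial error along the optimal trajectory, so they hold equally for VI.

The usual explanation of the observed speed is that PI is Newton's method [4]. This gives quadratic convergence for linear-quadratic problems started from a *linear* policy [5], and local superlinear rates for discretized problems [6]. Fast rates are also known when numerical or physical viscosity is present [7], [8]. The lower bounds in [9], [10] concern finite decision processes whose transitions and costs are designed against the algorithm. None of these results determines how much policy evaluation can be guaranteed to save on an ordinary control problem with a long horizon.

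This study answers that question, up to a constant, for linear-quadratic problems with two independently actuated, real, nonzero optimal poles, one of them slow. The problem is fixed and only the initial policy is chosen. The comparison in [1] turns out to be tight up to a universal factor (Theorems 1 and 2). The initial policies oscillate on very fine scales, and no bound on their derivatives is claimed.

The slowdown requires nonconvex value functions. For sampled linear systems with smooth, strongly convex costs, taking convex envelopes gives a geometric rate that does not depend on the sampling period (Theorem 3). Convexifying the costs of earlier trajectories is a known device in learning predictive control [11]. What is added here is the rate.

## II. Problem Formulation

The system and the cost function are
$$x_{k+1}=Ax_k+Bu_k,\qquad J=\sum_{k=0}^\infty U(x_k,u_k),$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $U\ge0$. The cost-to-go of a policy $u=h(x)$ is denoted by $V_h$. The optimal value function and policy are $V^*$ and $h^*$. As in [1], a policy is *admissible* if it is asymptotically stabilizing and $V_h$ is bounded by a continuous function vanishing at the origin.

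The first assumption below is used for the lower bounds and the second for the convexified scheme.

**Assumption 1.** The utility is $U=x^TQx+u^TRu$ with $Q,R\succ0$, and $(A,B)$ is stabilizable. The optimal closed-loop matrix has real left eigenvectors $\psi,\psi'$, with eigenvalues $\lambda\in(0,1)$ and $\mu\ne0$, such that $\psi B$ and $\psi'B$ are linearly independent. The case $\mu=\lambda$ is allowed.

**Assumption 2.** For some $L\ge1$ and $\tau>0$, one has $\|A-I\|\le L\tau$, $\|B\|\le L\tau$ and $U=\tau(q(x)+\rho(u))$. The functions $q,\rho$ are $C^2$, vanish at the origin together with their gradients, and have Hessians between $L^{-1}I$ and $LI$.

Both assumptions are met by the *sampled integrator*
$$x_{k+1}=x_k+\tau u_k,\qquad U=\tau(|x|^2+|u|^2),\qquad n=m\ge2. \tag{1}$$

## III. Iterative Solutions

Let $(TV)(x)=\inf_u\big(U(x,u)+V(Ax+Bu)\big)$. A *run* of PI is a finite or infinite sequence of policies, starting from an admissible $h^0$, such that
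$$V^i=V_{h^i},\qquad h^{i+1}(x)\in\arg\min_u\big(U(x,u)+V^i(Ax+Bu)\big),\quad\forall x. \tag{2}$$
Ties may be broken arbitrarily. VI from the same start is $W^0=V^0$, $W^{i+1}=TW^i$. The standard monotonicity relations [1], [2] are
$$V^*\le V^{i+1}\le TV^i\le V^i,\qquad V^i\le W^i. \tag{3}$$
In multi-step look-ahead PI (MLPI) of depth $\ell$, the function $V^i$ in the minimization (2) is replaced by $T^{\ell-1}V^i$.

## IV. Worst-Case Analysis of Policy Iteration

Assumption 1 is in force in this section. The idea is to give $V^i$ narrow dips, which attract the improved policy and force it to take slightly wasteful steps. Evaluating that policy creates the next set of dips, while the other states gain little. Two questions have to be settled:

1. Is there a pattern of dips that reproduces itself with only a small loss?
2. Can an actual run be made to follow that pattern?

After a change of variables, four lemmas are presented.

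### A. Reduction to a plane

Write $V^*=x^TPx$, $G=R+B^TPB$ and $v=G^{1/2}(u-h^*(x))$. Completing the square gives
$$U(x,u)+V^*(Ax+Bu)-V^*(x)=|v|^2.$$
Hence the error $e^i:=V^i-V^*$ is the sum of $|v|^2$ along the trajectory of $h^i$. The update (2) minimizes $|v|^2$ plus the value of $e^i$ at the next state.

Scale $\psi$ so that $|\psi BG^{-1/2}|=1$, and put $\xi=\psi x$. Gram–Schmidt orthogonalization gives a combination $z$ of $\psi x$ and $\psi'x$ such that
$$\begin{pmatrix}\xi\\z\end{pmatrix}_{k+1}=F\begin{pmatrix}\xi\\z\end{pmatrix}_k+Nv_k,\qquad F=\begin{pmatrix}\lambda&0\\ \chi&\mu\end{pmatrix},\qquad NN^T=I_2 .$$
Any point $y$ of the $(\xi,z)$-plane can therefore be reached from any point $x$ in one step, and the least cost of doing so is
$$c(x,y)=|y-Fx|^2.$$
In Lemmas 1–4, the letters $x,y,a$ denote points of this plane. An inequality for $e^i(x)$ is understood to hold at every state that projects to $x$.

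For a continuous function $\omega(\xi,z)$ with $|\omega|\le|\xi|$, let $h_\omega$ be the policy $v=N^T(0,\omega)^T$. Under it $\xi_k=\lambda^k\xi_0$, so $v_k$ decays geometrically and $h_\omega$ is globally exponentially stabilizing. Set
$$\nu=-\log\lambda,\qquad H=\frac{\lambda^2}{1-\lambda^2}\le\frac1{2\nu}.$$
By (3), every run from $h_\omega$ satisfies
$$0\le e^i\le e^0\le(H+1)\xi^2. \tag{4}$$

The minimum in (2) can fail to exist after a poor choice among ties [3]. The selection rule of [3] shows that the results below are not vacuous.

**Lemma 1.** *Every $h_\omega$ has an infinite run.*

*Proof:* The function $e^0$ is continuous and depends only on $(\xi,z)$. Suppose that $e^i$ is a lower semicontinuous function on the plane. The function $\min_y(c(x,y)+e^i(y))-|Fx|^2$ is finite and concave, hence continuous. So the set $\Gamma(x)$ of minimizers is nonempty and locally bounded, and it has a closed graph.

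Let $e^+(x)$ be the least total $c$-cost of a sequence from $x$ with $x_{k+1}\in\Gamma(x_k)$. By a diagonal argument and Fatou's lemma, it is attained and lower semicontinuous. Selecting a minimizer of $c(x,\cdot)+e^+$ over $\Gamma(x)$ gives a policy that satisfies (2) and has error $e^{i+1}=e^+$. ∎

### B. A self-reproducing pattern

From now on $\lambda\ge\lambda_0$, and $M\ge M_0$ is an odd integer. The symbol $o(1)$ denotes a quantity that tends to zero, uniformly in all other data, as $\lambda_0\to1$ and $M_0\to\infty$. Both are then fixed as universal constants.

**Definition 1.** A *landscape* $\mathcal L=(b,M,\alpha,p)$ has $b>0$, $\alpha\in[0.9,0.95]$ and $p\in[0.8H,8H]$. Put
$$s=\nu/M,\qquad b_j=be^{js}\ \ (j\in\mathbb Z),\qquad \alpha_-=(\alpha^2-12/H)^{1/2},$$
so that $\lambda b_j=b_{j-M}$. The *wells* $w$ of index $j$ and their values $\phi(w)$ are as follows.

| Type | Index | Position $w$ | Value $\phi(w)$ |
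|---|---|---|---|
| plain | $j$ even | $b_j$ | $s^2b_j^2\,p$ |
| costly | $j$ odd | $b_j(1+s\alpha)$ | $s^2b_j^2\,p$ |
| cheap | $j$ odd | $b_j(1+s\alpha_-)$ | $s^2b_j^2\,(p+12/H)$ |

For $X>0$ and $\xi\in\mathbb R$, define
$$m(X)=\min_w\big((w-X)^2+\phi(w)\big),\qquad \hat\phi(\xi)=\sup_{X>0}\big(m(X)-(\xi-X)^2\big).$$
These are versions of the Moreau envelope and the proximal hull [12]. Clearly $\hat\phi\le\phi$ at the wells.

Since $sH\le1/(2M)$, one has $\phi(w)=s^2w^2(p+o(1))$. Thus, for $w=X(1+st)$,
$$(w-X)^2+\phi(w)=s^2X^2\big(p+t^2+o(1)(1+t^2)\big). \tag{5}$$
Some well has $|t|\le1+o(1)$, so $m(X)/(s^2X^2)$ lies between $p-o(1)$ and $p+1+o(1)$. Maximizing a quadratic in $X$ and using $s^2p^2=o(1)$ gives
$$s^2\xi^2(p-o(1))\le\hat\phi(\xi)\le s^2\xi^2(p+1+o(1)),\qquad \xi>0. \tag{6}$$
Also $\hat\phi\le0$ for $\xi\le0$. The function $\hat\phi$ is continuous, because $\hat\phi+\xi^2$ is finite and convex.

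A *successor* of $\xi>0$ is a well attaining $m(\lambda\xi)$. By (5) and the oddness of $M$:

- A costly or cheap well of index $j$ has a unique successor, the plain well of index $j-M$.
- A plain well of index $j$ has exactly two successors, the costly and cheap wells of index $j-M$. They tie because $\alpha^2=\alpha_-^2+12/H$.
- A point slightly below a plain well has the cheap well as its unique successor.

A *path* is a sequence $\xi_0,\xi_1,\dots$ in which each term is a successor of the previous one. Its cost is $\sum_k(\xi_{k+1}-\lambda\xi_k)^2$. The *default path* from a well takes the costly successor at every tie.

**Lemma 2.** *Let $\mathcal L=(b,M,\alpha,p)$ be a landscape. Define*
$$\mathcal L'=\begin{cases}\big((1-\zeta)b,\ M,\ \alpha_-,\ H\alpha_-^2+1\big),&\alpha_-\ge0.9,\\[2pt] \big(be^{s},\ 3M,\ 0.95,\ 9(H\alpha_-^2-0.2)\big),&\alpha_-<0.9,\end{cases}$$
*where $\zeta>0$ is sufficiently small. With primes referring to $\mathcal L'$, the following hold.*

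**(P1)** *For every well $w'$ of $\mathcal L'$ and every $(\xi,r)$ in some neighborhood of $(w',\phi'(w'))$, there is an $\mathcal L$-path from $\xi$ of cost exactly $r$. Its remaining cost at each $\xi_k$, $k\ge1$, is at least $\hat\phi'(\xi_k)$.*

**(P2)** *If $\xi>0$ and a well $w$ of $\mathcal L$ satisfies $|w-\lambda\xi|\le2s\lambda\xi$, then the default path from $w$ costs at least $\hat\phi'(\xi)$.*

*Proof:* Write the remaining cost at a well of index $j$ as $s^2b_j^2(H\alpha_-^2+\theta)$, and call $\theta$ the *offset*. A step from index $j$ costs $s^2b_j^2\lambda^2\alpha_-^2$ if it enters or leaves a cheap well. It costs $s^2b_j^2\lambda^2\alpha^2$ if it enters or leaves a costly well. Since $H/\lambda^2=H+1$, the next offset $\theta^+$ satisfies
$$\theta^+=\theta/\lambda^2\quad\text{(cheap)},\qquad 12-\theta^+=(12-\theta)/\lambda^2\quad\text{(costly)}. \tag{7}$$

Given a well and a number $\theta\in[0.1,2]$, propagate $\theta$ by (7). At each plain well, choose the cheap successor if $\theta<6$ and the costly one otherwise. The numbers stay in $(0,12)$, and $b_j\to0$ along the path, so they are its true offsets. If the first well is not costly, they never fall below their initial value, and they exceed $5$ at costly wells.

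A default path has offset $12-o(1)$. In (P2), $b_j=\lambda\xi(1+O(s))$, so the default cost is at least $s^2\xi^2(H\alpha_-^2+11-o(1))$. By (6), this exceeds $\hat\phi'(\xi)$ in both cases. It remains to prove (P1).

*Case $\alpha_-\ge0.9$.* For small $\zeta>0$, a point near a new plain well has a cheap old well as its only successor. Points near the other new wells have a plain successor.

Consider the offset needed after this first step to make the total cost $\phi'(w')$. As $\zeta\to0$, it tends to $\lambda^{-2}$ for new plain and costly wells, and to $(1+12/H)\lambda^{-2}+12/H$ for new cheap wells. For small $\zeta$ and small neighborhoods, the needed offset therefore lies in $[\lambda^{-1},2]$. Continue with the path constructed above.

At $\zeta=0$, the old plain and cheap wells are also new wells, and $\hat\phi'$ has offset at most $1$ there. At old costly wells it has offset at most $2+o(1)$, by (6). For small $\zeta$ these offsets remain below $\lambda^{-1}$ and $5$, respectively. This is uniform in $j$, since the construction is invariant under scaling by $e^{2s}$. Hence (P1) holds.

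*Case $\alpha_-<0.9$.* Here $\alpha_-^2=0.81-o(1)$. In the coordinate $s^{-1}\log(\xi/b)$, the old plain wells form $2\mathbb Z$, and each $\lambda w'$ is within $0.02$ of $\frac23\mathbb Z$. Thus $\lambda w'$ is within $0.69$ of an old plain well. By (5), the first step has $t^2\le0.48$. The offset needed after it is
$$\alpha_-^2-0.2-t^2+o(1)\in[0.1,2].$$
The path constructed above has positive offsets, so its remaining costs are at least $s^2\xi_k^2(H\alpha_-^2-o(1))$. By (6),
$$\hat\phi'(\xi_k)\le s^2\xi_k^2\big(H\alpha_-^2-0.2+\tfrac19+o(1)\big),$$
which is smaller. ∎

Informally, paths that use the ties carefully can produce the next wells, while default paths are too expensive to produce any others.

### C. Realizing the pattern

Let $\mathcal L_0=(1,M,0.95,4H+1)$ and $\mathcal L_{i+1}=\mathcal L_i'$. Denote the corresponding spacings by $s_i$.

**Definition 2.** A landscape is *attainable at step $i$* if each pair $(w,\phi(w))$ has an open neighborhood such that the following holds. Take any $\delta>0$ and any finite list of points $a$ and numbers $r_a$ with $(\xi(a),r_a)$ in these neighborhoods. Then there is $\omega\in C^\infty$, with $|\omega|\le3s_0|\xi|$, such that every run from $h_\omega$ that reaches step $i$ satisfies:

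**(a)** Each $a$ is within $\delta$ of a point at which $e^i\le r_a+\delta$.

**(b)** For each $|x|\le1/\delta$, either $e^i(x)\ge\hat\phi(\xi(x))-\delta$, or there is an $a$ with $|x-a|\le\delta$ and $e^i(x)\ge r_a-\delta$.

In verifying this property, the points $a$ may be moved slightly, at the price of decreasing $\delta$.

**Lemma 3.** *$\mathcal L_0$ is attainable at step $0$.*

*Proof:* Move the points so that the orbits $\lambda^{\mathbb Z}\xi(a)$ are disjoint. Begin with $\omega=2s\xi$, whose error is $4(H+1)s^2\xi^2\ge\hat\phi(\xi)$.

In a small disc around each $a$, lower $\omega$ smoothly to a positive minimum at $a$, given by
$$\omega(a)^2=r_a-4Hs^2\xi(a)^2=(1+o(1))s^2\xi(a)^2.$$
In a thin strip around $\xi=\xi(a)/\lambda$, raise $\omega$ smoothly to $3s\xi$, with equality at all points that can enter the disc in one step. Take the strips and discs so small that the trajectory of $a$ meets none of them after its start. Then $e^0(a)=r_a$.

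A trajectory entering a disc from level $\xi$ first overpays $5s^2\xi^2$ and then saves at most $4s^2\lambda^2\xi^2$. Therefore $e^0\ge4(H+1)s^2\xi^2$ outside the discs. In the disc around $a$,
$$e^0\ge\omega(a)^2+4Hs^2\xi^2\ge r_a-\delta,$$
provided the disc is small. ∎

**Lemma 4.** *If $\mathcal L$ is attainable at step $i$, then $\mathcal L'$ is attainable at step $i+1$.*

*Proof:* Let $\delta$ and the pairs $(a,r_a)$ be given, using the neighborhoods of (P1).

*Step 1: Routes.* After moving the points, each $\xi(a)$ is not a well of $\mathcal L$ and has a unique successor. Take the path $(\xi_{a,k})$ from (P1), and lift it to the *route*
$$x_{a,0}=a,\qquad x_{a,k}=(\xi_{a,k},z_{a,k}),\qquad z_{a,k}=z(Fx_{a,k-1}).$$
The $c$-cost of the route equals the cost of the path. Now $z_{a,k}$ is $\mu^kz(a)$ plus a term independent of $z(a)$, and $0<|\mu|<1$. A generic small change of the numbers $z(a)$ therefore makes all $z_{a,k}$, $k\ge1$, distinct.

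Condition (b) is trivial where $\hat\phi'\le\delta$. So it needs to be proved only on a compact set $K_0\subset\{\xi>0\}$, which is taken to contain the points $a$. Choose $J$ such that
$$(H+1)\big(2\lambda^J\max_{K_0}\xi\big)^2<\delta/4.$$
All costs remaining after time $J$ on the paths used below, and the bound (4) at those times, are then less than $\delta/4$.

Let $K\subset\{\xi>0\}$ be a compact set containing all sequences of $J$ steps from $K_0$ whose steps $x\to y$ satisfy
$$|\xi(y)-\lambda\xi(x)|\le3s\lambda\xi(x),\qquad |z(y)-z(Fx)|\le1.$$
Let the compact set $K'\subset\{\xi>0\}$ contain $K$ and all such steps from $K$. The constants $C$ below depend only on the data of this step.

*Step 2: A target for $e^i$.* Choose positive numbers
$$\gamma,\ \sigma_1,\ \eta_1,\ \sigma_2,\ \eta_2,\ \dots,\ \sigma_J,\ \eta_J$$
in this order, each sufficiently small in terms of everything before it. Let $\phi_\gamma=\phi-2\gamma$ at costly wells and $\phi_\gamma=\phi-\gamma$ at the other wells. Define $m_\gamma$ from $\phi_\gamma$ as $m$ is defined from $\phi$.

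Put $g=\phi_\gamma(w)$ on each *line* $\{\xi=w\}\cap K'$. For $1\le k\le J$, form a *cluster* consisting of the *center* $x_{a,k}$ and four *guards* $x_{a,k}+(\pm\sigma_k^3,\pm\sigma_k)$. On the cluster, define $g$ by
$$c(x_{a,k-1},y)+g(y)=\begin{cases}m_\gamma(\lambda\xi_{a,k-1})-\eta_k,&y\text{ the center},\\ m_\gamma(\lambda\xi_{a,k-1}),&y\text{ a guard}.\end{cases} \tag{8}$$
The value at a center replaces the value on its line, and is lower by at least $\eta_k$. Put $g=\infty$ elsewhere. Then $g$ is lower semicontinuous. Each point where it is finite has an associated well $w$, and its value there is $\phi(w)+O(\gamma)$.

Call $x\to y$ a *move* if $x\in K$ and $y$ minimizes $c(x,\cdot)+g$. Moves have the following three properties.

**(M1)** *The minimum is at most $m(\lambda\xi(x))-\gamma$. The well $w$ of $y$ satisfies $|w-\lambda\xi(x)|\le2s\lambda\xi(x)$, and $z(y)-z(Fx)=O(\sqrt\gamma)$. If $x$ itself has a well, then $w$ is a successor of that well.*

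The upper bound comes from the lines. The objective at $y$ is at least
$$(w-\lambda\xi(x))^2+\phi(w)+|z(y)-z(Fx)|^2-C\gamma.$$
Together with (5), this gives the two estimates. The last assertion holds because only finitely many wells are involved, so wells that are not successors lose by a fixed margin.

**(M2)** *The only move from $x_{a,k-1}$ is to $x_{a,k}$. Every move to $x_{a,k}$ starts within $C\eta_k/\sigma_k^3$ of $x_{a,k-1}$.*

By (8), the center beats the lines and its own guards. Other clusters lose by a fixed margin, because the $z_{a,k}$ are distinct.

Conversely, suppose that $x$ moves to the center, and put $d=F(x-x_{a,k-1})$. Comparison with the four guards gives $2\sigma_k^3|d_1|+2\sigma_k|d_2|\le\eta_k$. The claim follows because $F$ is invertible.

**(M3)** *Suppose that $y\in K$ is the end of a move and is not a center. Then no move from $y$ ends at a center, or at a point whose well is cheap.*

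A center beats all other points of its line within distance $\eta_k/C$, from any starting point in $K$. Hence $y$ is at distance at least $\eta_k/C$ from every center $x_{a,k}$. It is also at a fixed distance from every $x_{a,0}$, since $\xi(a)$ is not a well. By (M2) and the order of the parameters, $y$ cannot move to a center.

For the second assertion, (M1) leaves only the case where the well $w$ of $y$ is plain. The costly line beats the cheap line by $\gamma-O(\sigma_1^3)$. It also beats any cheap cluster with $k=1$. Indeed, the first successor of a route is unique, so the values on that cluster differ from the line value by $O(\sigma_1)$.

Consider a cheap cluster with $k\ge2$. It can compete only if $\xi_{a,k-1}=w$. Put $d=F(y-x_{a,k-1})$. By (8), its objective from $y$ is at least
$$m_\gamma(\lambda w)-\eta_k-C|d_1|-2\sigma_k|d_2|+d_2^2.$$
The costly line achieves at most $m_\gamma(\lambda w)+C|d_1|$. The cluster therefore loses if
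$$d_2^2-2\sigma_k|d_2|>\eta_k+2C|d_1|.$$
This holds in each of the three possible cases:

- If $y$ is on the line, then $d_1=0$ and $|d_2|\ge\eta_{k-1}/C$.
- If $y$ is a guard of $x_{a,k-1}$, then $|d_1|\le\sigma_{k-1}^3$ and $|d_2|\ge\sigma_{k-1}/C$.
- If $y$ is a guard of another center, then $|d_1|\le\sigma_1^3$ and $|d_2|\ge1/C$, again because the $z_{a,k}$ are distinct.

*Step 3: Costs of sequences of moves.* Let $y_0\to\dots\to y_J$ be moves with $y_0\in K_0$.

If $y_1=x_{a,k}$ is a center, then by (M2) $y_0$ is arbitrarily close to $x_{a,k-1}$, and the sequence follows the route to $x_{a,J}$. For $k=1$, its cost is at least $r_a-\delta/2$, and $|y_0-a|<\delta/2$. For $k\ge2$, its cost is at least $\hat\phi'(\xi(y_0))-\delta/2$, by (P1) and continuity.

If $y_1$ is not a center, then by (M1) and (M3) the wells of $y_1,y_2,\dots$ follow a default path. By (P2), the cost is again at least $\hat\phi'(\xi(y_0))-\delta/2$.

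Finally, the only sequence from $a$ is its route, which costs at most $r_a$.

*Step 4: Passage to PI.* Replace the lines by finite nets of mesh $\delta'$, and add the cluster points. Apply the attainability of $\mathcal L$ to these points, with values $g$ and tolerance $\delta'$. Let $\delta'\to0$, take an arbitrary run for each $\delta'$, and take states whose projections converge to some $x\in K$.

By (a), the minimized quantity $|v|^2+e^i$ has limit superior at most
$$\min_y\big(c(x,y)+g(y)\big)\le m(\lambda\xi(x))-\gamma.$$
Since $e^i\ge0$, the projections of the next states are bounded. At those states, the first alternative in (b) would give an objective with limit inferior at least $m(\lambda\xi(x))$, by the definition of $\hat\phi$. Hence the second alternative holds for small $\delta'$. By lower semicontinuity, every limit point $y$ is the end of a move from $x$, and the step cost converges to $c(x,y)$.

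Consequently, the first $J$ steps of any trajectories of $h^{i+1}$ from $K_0$ converge along a subsequence to a sequence of moves, together with their costs. Step 3 and compactness now give (b) at step $i+1$, for all runs, once $\delta'$ is small. Condition (a) follows in the same way, using (4) for the cost after time $J$. ∎

In other words, the second coordinate serves as a label. It lets each of finitely many trajectories resolve the ties in its own way, while the guards divert the others onto default paths. This is why two input directions are assumed.

**Theorem 1.** *There are universal constants $\lambda_0<1$ and $M_0$ with the following property. Let Assumption 1 hold with $\lambda\ge\lambda_0$. Let $M\ge M_0$ be odd, and put $\kappa=\nu^2H/M^2$. For every $i\in\mathbb N$ and every state $\bar x$ with $\xi(\bar x)>0$, there is a $C^\infty$, globally exponentially stabilizing policy $h^0$ with*
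$$V^0-V^*\le10\kappa\,\xi^2$$
*such that an infinite run exists, and every run reaching step $i$ satisfies*
$$V^i(\bar x)-V^*(\bar x)\ge\tfrac12\kappa\,\lambda^{1000i}\,\xi(\bar x)^2 .$$

*Proof:* By Lemmas 3 and 4, $\mathcal L_i$ is attainable at step $i$. Apply Definition 2 with the empty list and a small $\delta$. Since $p\ge0.8H$, (6) gives $e^i(\bar x)\ge\frac12s_i^2H\xi(\bar x)^2$.

The spacing is divided by $3$ only after $\alpha^2$ has fallen from $0.95^2$ to about $0.9^2$, in steps of $12/H$. This takes between $H/200$ and $H$ steps. Since $1/H=e^{2\nu}-1\le2.2\nu$,
$$s_i^2\ge s_0^2\,9^{-200i/H}\ge s_0^2\lambda^{1000i}.$$
Finally, $\kappa=s_0^2H$, and $|\omega|\le3s_0|\xi|$ gives $e^0\le9(H+1)s_0^2\xi^2\le10\kappa\xi^2$. An infinite run exists by Lemma 1. ∎

## V. Comparison between Policy and Value Iterations

Applying $h^*$ for $j$ steps shows that $V^0-V^*\le C\xi^2$ implies
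$$W^j-V^*\le C\lambda^{2j}\xi^2. \tag{9}$$
For the policy of Theorem 1, the comparison in [1] can therefore be reversed:
$$W^j(\bar x)\le V^i(\bar x)\le W^i(\bar x)\qquad\text{whenever } j\ge500\,i+2/\nu .$$
That policy depends on $i$. A single policy can also be made slow at all iterations.

**Theorem 2.** *Let Assumption 1 hold with $\lambda\ge\lambda_0$. There is a continuous, globally exponentially stabilizing $h^0$ that has an infinite run, and there are constants $c,C>0$ depending on the problem, such that every run satisfies*
$$c\,i^{-4}\lambda^{1000i}\le\sup_{|x|\le1}(V^i-V^*)\le\sup_{|x|\le1}(W^i-V^*)\le C\lambda^{2i},\qquad i\ge1.$$

*Proof:* For an open interval $I$, define the *window* $\Theta(I)=\{\lambda^ke^t:k\in\mathbb Z,\ t\in I\}$. Restrict Definition 2 to points $a$ and $x$ whose $\xi$-coordinate lies in a window. The proofs of Lemmas 3 and 4 localize as follows.

Under $h_\omega$ the coordinate $\xi$ is multiplied by $\lambda$ at each step. So Lemma 3 on a window uses only the values of $\omega$ on that window.

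In Lemma 4, the well index drops by exactly $M$ at each step after the first. Every sequence of moves therefore satisfies $|\log(\xi_k/(\lambda^k\xi_0))|\le5s$. Moreover, $m(X)\le9Hs^2X^2$ and $e^i\ge0$. Hence the actual minimizers in Step 4 lie within relative distance $3s\sqrt H$ of $\lambda\xi$.

Attainability on $\Theta(I)$ at step $i+1$ thus needs attainability at step $i$ only on the window obtained by widening $I$ by $4s_i\sqrt H$ at each end. Outside that window, only (4) is used. The total widening is at most
$$\sum_i4s_i\sqrt H\le6H^{3/2}\nu/M.$$

Choose disjoint intervals $I_i\subset(0,\nu)$ of lengths $\nu/(2i^2)$. For each $i$, choose an odd $M^{(i)}\ge M_0$ of order $i^2H^{3/2}$, so that widening the middle fifth of $I_i$ stays inside its middle three fifths. The middle-fifth window contains $\xi(\bar x_i)$ for some $|\bar x_i|\le1$ with $\xi(\bar x_i)\ge\lambda|\psi|$. Let $\omega_i$ be given by the localized proof of Theorem 1 for step $i$ and this point.

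Multiply $\omega_i$ by a cutoff in $\log\xi$ of period $\nu$, supported in $\Theta(I_i)$ and equal to one on the middle three fifths. Set the product to zero for $\xi\le0$, and let $\omega$ be the sum of these products. Their supports are disjoint and $|\omega_i|\le3\nu|\xi|/M^{(i)}$. So $\omega$ is continuous and $|\omega|\le|\xi|$.

For $h^0=h_\omega$, the bound of Theorem 1 holds at each $\bar x_i$ with $M=M^{(i)}$. This gives the first inequality. The others follow from (3), (4) and (9), and a run exists by Lemma 1. ∎

**Corollary 1.** *For the integrator (1), consider all infinite runs from continuous admissible policies with $V^0\le2V^*$. For $\tau$ and $\varepsilon$ below universal constants, the worst-case number of iterations needed to bring the error on the unit ball below $\varepsilon$ is $\Theta(\tau^{-1}\log(1/\varepsilon))$, for both PI and VI. The lower bound holds for $C^\infty$ initial policies under every tie-breaking rule.*

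*Proof:* Here $V^*=p_*|x|^2$ with $p_*^2=1+\tau p_*$. Also $\lambda=\mu=p_*^{-2}$ and $\xi=p_*x_1/\sqrt\tau$, where $x_1$ is the first coordinate. As $\tau\to0$, one has $\nu/\tau\to1$ and $\kappa\xi^2\to x_1^2/(2M^2)$.

Theorem 1, with a fixed large $M$, gives $V^0\le2V^*$ and an error of at least $\lambda^{1000i}/(5M^2)$ at step $i$. Conversely, applying $h^*$ gives $V^i-V^*\le W^i-V^*\le\lambda^{2i}V^*$ for every start in the class. ∎

The policies in this proof satisfy $|h^0(x)-h^*(x)|\le4|x|/M$, and $M$ may be arbitrarily large. Starting close to the optimal policy in this sense therefore does not restore the Newton rate.

## VI. Analysis of Multi-step Look-ahead Policy Iteration

No fixed look-ahead depth removes the slowdown on all linear-quadratic problems.

**Corollary 2.** *For every $\ell\ge1$ and small $\tau,\varepsilon$, there is a controllable linear-quadratic problem of dimension $2\ell$, with a positive semidefinite and observable state cost, and a smooth admissible initial policy with the following properties. Some run of depth-$\ell$ MLPI needs $\Omega(\tau^{-1}\log(1/\varepsilon))$ iterations to bring the error on the unit ball below $\varepsilon$. From the same start, applying $T^\ell$ without further policy evaluations needs $O(\tau^{-1}\log(1/\varepsilon))$ iterations.*

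*Proof:* Take $\ell$ planar integrators that are actuated in turn:
$$(x^{(1)},\dots,x^{(\ell)})\mapsto(x^{(2)},\dots,x^{(\ell)},x^{(1)}+\tau u),\qquad U=\tau(|x^{(1)}|^2+|u|^2).$$
A policy $u=h(x^{(1)})$ has value $\sum_jV_h(x^{(j)})$, where $V_h$ refers to (1) with $n=2$. In $\ell$ steps each component is actuated once, so the look-ahead problem splits into $\ell$ copies of (2). Every planar PI run thus defines an MLPI run, while $T^\ell$ acts as one planar VI step on each component. The claims follow from Corollary 1. ∎

## VII. Convergence Analysis of Convexified Policy Iteration

Let $\operatorname{conv}V$ denote the largest convex function below $V$. In *convexified PI* of depth $\ell\ge1$, the function $V^i$ in the minimization (2) is replaced by
$$Z^i=T^{\ell-1}\operatorname{conv}V^i.$$
Under Assumption 2 the minimizer exists and is unique.

**Theorem 3.** *Let Assumption 2 hold, and let $V^0(x)\le L|x|^2$ for all $x$. No regularity of $h^0$ is required. There are $\tau_0>0$ and an integer $i_*$, depending only on $n$ and $L$, such that for $\tau\le\tau_0$ convexified PI of any depth satisfies*
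$$0\le V^{i+1}(x)-V^*(x)\le L\,2^{-\lfloor i/i_*\rfloor}|x|^2,\qquad\forall x,\ \forall i.$$

*Proof:* The constants $c,C$ depend only on $n$ and $L$.

*Step 1: Monotonicity.* The function $V^*$ is convex, and $T$ preserves convexity. Thus $T\operatorname{conv}V^i$ is a convex function below $TV^i\le V^i$, and hence lies below $\operatorname{conv}V^i$. It follows that $Z^i$ is convex and $V^*\le TZ^i\le Z^i\le V^i$.

Put $r_i=Z^i-TZ^i\ge0$ and $E_i=Z^i-V^*$. Let $\Phi_i$ and $\Phi_*$ be the closed-loop maps of $h^{i+1}$ and $h^*$. Telescoping along $\Phi_i$, and testing $TZ^i$ with $h^*$, give
$$Z^{i+1}\le V^{i+1}\le Z^i-\sum_{k\ge0}r_i\circ\Phi_i^k,\qquad E_i\le r_i+E_i\circ\Phi_*. \tag{10}$$

*Step 2: Regularity.* Add to and subtract from a nearly optimal trajectory at $x$ the trajectory of $h^0$ from $d$. The Hessian bounds give
$$V^*(x+d)+V^*(x-d)-2V^*(x)\le2L^2V^0(d)\le C|d|^2.$$
Since $V^*$ is convex, $\nabla V^*$ exists and is $C$-Lipschitz.

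Suppose that $E_{i_0}\le\varepsilon|x|^2$ everywhere, with $0<\varepsilon\le L$, and let $i\ge i_0$. For $\pi\in\partial Z^i(y)$,
$$E_i(y+d)\ge(\pi-\nabla V^*(y))\cdot d-C|d|^2.$$
Taking $|d|=\sqrt\varepsilon|y|$ yields
$$|\pi-\nabla V^*(y)|\le C\sqrt\varepsilon\,|y|. \tag{11}$$

*Step 3: Volumes.* Let $\rho^*$ be the convex conjugate of $\rho$. At points where $Z^i$ is differentiable, define
$$\Psi_i(y)=A^{-1}\Big(y-B\,\nabla\rho^*\big(-\tau^{-1}B^T\nabla Z^i(y)\big)\Big).$$
The optimality condition of the policy update gives $\Phi_i(\Psi_i(y))=y$, so $\Psi_i$ is injective.

Define $\Psi_*$ in the same way from $V^*$. It differs from the identity by a $C\tau$-Lipschitz map that vanishes at the origin. For small $\tau$, both $\Psi_*$ and $\Phi_*=\Psi_*^{-1}$ are therefore $(1+C\tau)$-Lipschitz. By (11),
$$|\Psi_i(y)-\Psi_*(y)|\le C\tau\sqrt\varepsilon\,|y|. \tag{12}$$

By Alexandrov's theorem, a finite convex function has a positive semidefinite Hessian almost everywhere [13]. At such points,
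$$|\det D\Psi_i|=|\det A|^{-1}\det\big(I+\tau^{-1}B\,\nabla^2\rho^*B^T\,\nabla^2Z^i\big)\ge e^{-C\tau},$$
because a product of two positive semidefinite matrices has nonnegative eigenvalues. The area formula for injective, almost everywhere approximately differentiable maps [14] now gives
$$\int_{S'}f\circ\Phi_i\ge e^{-C\tau}\int_Sf \tag{13}$$
for every Borel $f\ge0$, whenever $\Psi_i$ maps almost all of $S$ into $S'$.

*Step 4: Halving the error.* Fix $x\neq0$. Rescaling states and controls by the same factor, and costs by its square, preserves the hypotheses. So assume $|x|=1$, and let $x_k=\Phi_*^k(x)$. Since $\sum_k\tau|x_k|^2\le2L^2$, there is $k_0\le C/\tau$ with $|x_{k_0}|^2\le1/32$. Also $|x_k|\le C$ for $k\le k_0$.

Let $S_k$ be the ball with center $x_k$ and radius $(1+C_1\tau)^{k_0-k}\sqrt\varepsilon$. By (12), $C_1=C_1(n,L)$ can be chosen so that $\Psi_i$ maps $S_{k+1}$ into $S_k$ for every $i\ge i_0$. All the radii lie between $\sqrt\varepsilon$ and $C\sqrt\varepsilon$.

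Suppose that $E_i(x)\ge\varepsilon/2$. Let $D$ be the ball with center $x$ and radius $c\sqrt\varepsilon$. For small $c$, (11) gives $E_i\ge\varepsilon/4$ on $D$. Moreover, $\Phi_*^k(D)\subset S_k$ for $k\le k_0$, and $E_i\circ\Phi_*^{k_0}\le\varepsilon/8$ on $D$. Using (10), the Lipschitz bound on $\Psi_*$, then (13), and (10) again,
$$\frac\varepsilon8|D|\le\sum_{k<k_0}\int_Dr_i\circ\Phi_*^k\le C\sum_{k<k_0}\int_{S_k}r_i\le C\sum_{k<k_0}\int_{S_0}r_i\circ\Phi_i^k\le C\int_{S_0}(Z^i-Z^{i+1}).$$

The sum of the right-hand side over $i\ge i_0$ is at most $C\int_{S_0}E_{i_0}\le C\varepsilon|D|$. Hence $E_i(x)\ge\varepsilon/2$ holds for at most $i_*=i_*(n,L)$ indices $i\ge i_0$. Since $E_i$ decreases with $i$, it follows that $E_{i_0+i_*}\le\frac\varepsilon2|x|^2$ everywhere. Induction from $E_0\le L|x|^2$, together with $V^{i+1}\le Z^i$, completes the proof. ∎

On the class in Corollary 1, convexification therefore lowers the worst-case count from $\Theta(\tau^{-1}\log(1/\varepsilon))$ to $O(\log(1/\varepsilon))$. These are iteration counts, and the work of computing the envelope is not included.

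## VIII. Conclusions

For linear-quadratic problems satisfying Assumption 1 with $\lambda\ge\lambda_0$, exact policy evaluation was shown to improve the worst-case exponent of value iteration by at most a universal factor. For sampled linear systems with smooth, strongly convex costs, a convex envelope in each iteration was shown to remove the dependence on the sampling period. The constant $1000$ was not optimized. Whether the lower bound extends to single-input systems, or to look-ahead of depth at least two on the integrator (1) itself, is not settled here.
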